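# Polynomial Read-outs of Path Signature Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Truncated signatures computed over several windows of a path are often passed to a polynomial model. We ask how many levels of the signature of the whole path a polynomial of degree $q$ can recover from level-$N$ signatures over windows. The answer is $q$ for fine ordinary partitions, $N+q-1$ for the dyadic hierarchy, an explicit number close to $Nq/2$ for expanding windows, and $Nq$ when all windows are allowed. For an arbitrary family, it is governed by Steiner trees in the graph whose edges are the windows.

We then determine, to leading order in the exponent, how many features a polynomial of fixed degree $q$ needs in order to solve linear controlled differential equations. Ordinary and hierarchical partitions do no better than a linear function of a single signature. Signatures over tapered windows need only the $q$-th root of that number of features, and this is optimal among all feature maps.

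## 1 Introduction

The first few levels of the signature of a path are a standard feature set for streamed data. Level $N$ has $d^N$ coordinates in dimension $d$, so it is usual to keep $N$ small and to use many time windows. Sliding, expanding and hierarchical dyadic windows are compared empirically in [Mor+20].

The dissertation [Dis24] studies the trade-off between $N$ and the number of windows for linear controlled differential equations (CDEs), and [FPL26] finds the asymptotically best choice for the step-$N$ Euler scheme. Neither analysis limits the degree of the *read-out*, the function applied to the features. Without such a limit, a hierarchy is worth exactly as much as its finest partition. The experiments in [Dis24, Section 6.2], however, use polynomial kernels of low degree. There, refining an ordinary partition makes the fit worse, and the author suggests that finer partitions call for more complicated polynomials.

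This raises a question: what can a polynomial of a given degree compute from a given family of windows, and which features make the best use of that degree? We have not found it considered before. The closest results are the Euler bounds just mentioned, whose read-out has degree equal to the number of subintervals, and rates for linear read-outs such as those of [Hor+26].

We first find the number of signature levels that can be recovered. For arbitrary window families we determine it, up to a factor of four in the degree and a bounded number of levels, in terms of Steiner trees (Theorem 4.6). For the standard families we determine it exactly (Theorem 4.7). With a hierarchy, the degree is added to the truncation level. With expanding windows, it multiplies it.

We then turn to solving linear CDEs to accuracy $\varepsilon$. Put $K_\varepsilon=\log(1/\varepsilon)/\log\log(1/\varepsilon)$. At any fixed degree $q$, the Euler bounds require $d^{(1+o(1))K_\varepsilon}$ features. We reduce this to $d^{(1/q+o(1))K_\varepsilon}$ and prove a matching lower bound for all feature maps (Theorem 5.5). At the feature size favoured by [FPL26], we show that expanding windows reduce the necessary degree to roughly its square root, which is optimal up to a constant (Theorem 5.6).

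Section 2 recalls background and Section 3 sets up the problem. Section 4 concerns the recovery of signature levels, and Section 5 concerns CDEs. Section 6 discusses what remains open.

## 2 Path signatures

Throughout, $d\ge2$, and all coordinate spaces and tensor powers carry the $\ell^1$ norm. Let $\mathcal X$ be the set of 1-Lipschitz paths $X:[0,1]\to\mathbb R^d$ with $X_0=0$. For a word $w=w_1\cdots w_k$ in the letters $1,\dots,d$, write

$$S^w_{s,t}=\int_{s<u_1<\dots<u_k<t}dX^{w_1}_{u_1}\cdots dX^{w_k}_{u_k}.$$

We call this a coordinate of level $k$ and regard it as a function on $\mathcal X$. We write $S^k_{s,t}$ for the level-$k$ tensor, $S_{s,t}$ for the full signature, and $S^{(N)}_{s,t}$ for its truncation at level $N$.

**Proposition 2.1** ([LCL07, Chapter 2]). *Signatures have the following properties.*

1. *(Chen's identity.) $S_{s,t}\otimes S_{t,u}=S_{s,u}$.*
2. *The $w$-coordinate of $S_{s,t}^{-1}$ is $(-1)^{|w|}S^{\bar w}_{s,t}$, where $\bar w$ is $w$ reversed.*
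3. *(Shuffle property.) A product of coordinates of levels $k$ and $l$ over one interval is a fixed linear combination of coordinates of level $k+l$ over that interval.*
4. *$\|S^k_{s,t}\|\le (t-s)^k/k!$.*

Every coordinate is therefore bounded by 1, and is 1-Lipschitz in each endpoint.

For $A\in L(\mathbb R^d,L(\mathbb R^\nu,\mathbb R^\nu))$, the linear CDE $dY=A(dX)Y$, $Y_0=y_0$, has the solution

$$Y_1=\sum_w S^w_{0,1}\,A(e_{w_{|w|}})\cdots A(e_{w_1})y_0 \tag{1}$$

[LCL07, Section 2.1]. We also need a classical bound on coefficients.

**Lemma 2.2.** *If a polynomial of degree at most $M$ is bounded in modulus by 1 on $[-1,1]^p$, then its coefficients have modulus at most $3^{Mp}$.*

*Proof.* For $p=1$, Bernstein's inequality [DL93, Chapter 4] bounds the polynomial at $z\in\mathbb C$ by $\max_\pm|z\pm\sqrt{z^2-1}|^M$. This is at most $3^M$ on the unit circle. Apply Cauchy's estimate, and repeat in each variable. ∎

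## 3 Windows and polynomial read-outs

### 3.1 The reach of a window family

A *window family* is a set $W$ of intervals $[s,t]\subseteq[0,1]$.

**Definition 3.1** (Reach). For $N,q\ge1$, let $\mathcal P_W(N,q)$ be the linear span of the products of at most $q$ coordinates $S^w_{s,t}$ with $|w|\le N$ and $[s,t]\in W$. The *reach* $R_W(N,q)$ is the largest $K$ such that every $S^w_{0,1}$ with $|w|\le K$ lies in the uniform closure of $\mathcal P_W(N,q)$ on $\mathcal X$.

Each element of $\mathcal P_W(N,q)$ uses finitely many windows, but their number is not limited. Distances between functions on $\mathcal X$ always refer to the supremum norm. Coordinates are Lipschitz in their endpoints, so we may and do assume that $W$ is closed and contains all the degenerate windows $[t,t]$.

**Remark 3.2.** It makes no difference whether windows are placed by time or, as [Dis24] recommends, by 1-variation. A path of length at most 1, run at constant speed, lies in $\mathcal X$. Conversely, given $X\in\mathcal X$ and finitely many times, we can run each piece at unit speed and spend the spare time going out and back along a segment. The signatures between those times do not change.

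### 3.2 The window graph

Regard $W$ as an undirected graph on the vertex set $[0,1]$, in which the window $[s,t]$ is an edge joining $s$ to $t$.

**Definition 3.3.** For $j\ge0$, let $\sigma_j$ be the supremum, over $t_1,\dots,t_j\in[0,1]$, of the least number of edges in a tree containing $0,t_1,\dots,t_j,1$. The value $\infty$ is allowed. Put

$$\kappa_W(q)=\#\{j\ge0:\sigma_j\le q\}.$$

This is the Steiner diameter of [COTZ89], with two of the terminals fixed. The sequence $\sigma_j$ is non-decreasing, and

$$\sigma_j\ge j+1,\qquad \sigma_{i+j}\le\sigma_i+\sigma_j. \tag{2}$$

**Example 3.4.**

- Suppose that for each $\ell>0$ only finitely many windows are longer than $\ell$. Then all but countably many vertices are isolated, so $\sigma_1=\infty$. This covers the dyadic hierarchy, its half-overlapping variant, and all equal partitions taken together.
- The expanding windows $[0,t]$ form a star, so $\sigma_j=j+1$.
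- The sliding windows $[t-\ell,t]$, $\ell\le t\le1$, give $\sigma_1=\infty$. If the initial windows $[0,t]$, $t<\ell$, are included, the graph becomes a union of paths meeting only at 0, and $\sigma_j=(j+1)\lceil1/\ell\rceil$.

## 4 Recovering higher levels of the signature

### 4.1 Constructions

Given $m$, write $t_i=i/m$ and $\Delta_i^a=X^a_{t_i}-X^a_{t_{i-1}}$. Error terms in this subsection are uniform on $\mathcal X$ as $m\to\infty$.

**Lemma 4.1.** *Let $w=u_0a_1u_1\cdots a_ju_j$, where the $u_l$ are words and the $a_l$ are letters. Then*

$$S^w_{0,1}=\sum_{1\le i_1<\dots<i_j\le m}S^{u_0}_{0,t_{i_1}}\Delta^{a_1}_{i_1}S^{u_1}_{t_{i_1},t_{i_2}}\cdots\Delta^{a_j}_{i_j}S^{u_j}_{t_{i_j},1}+O(m^{-1}). \tag{3}$$

*Moreover, for $s\le t_{i-1}$,*

$$S^u_{s,t_i}\Delta_i^a=S^{ua}_{s,t_i}-S^{ua}_{s,t_{i-1}}+O(m^{-2}). \tag{4}$$

*Proof.* By Fubini's theorem,

$$S^w_{0,1}=\int_{0<s_1<\dots<s_j<1}S^{u_0}_{0,s_1}S^{u_1}_{s_1,s_2}\cdots S^{u_j}_{s_j,1}\,dX^{a_1}_{s_1}\cdots dX^{a_j}_{s_j}.$$

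The integrand is bounded and Lipschitz, and the set where two $s_l$ share a cell has volume $O(m^{-1})$. This gives (3). The difference in (4) equals $\int_{t_{i-1}}^{t_i}S^u_{s,t}\,dX^a_t$, which gives (4). ∎

The sum (3) has at most $m^j$ terms, each with $j$ increments of size $O(m^{-1})$. Substituting (4) for any of these therefore changes the sum by $O(m^{-1})$.

**Lemma 4.2.** *Let $T$ be a tree of $\sigma$ windows from $W$. Consider a product of coordinates, each of level at most $N$ and over an interval whose endpoints are vertices of $T$. If the levels sum to at most $(j+1)N$, the product lies in $\mathcal P_W(N,\sigma+2j)$.*

*Proof.* Since $S_{s,t}=S_{0,s}^{-1}\otimes S_{0,t}$, the signature between two vertices is a product of signatures of edges and their inverses, taken along the route in $T$. Expanding gives a linear combination of products of edge coordinates. Each factor has level at most $N$, and the total level is unchanged.

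Whenever two factors on the same edge have levels summing to at most $N$, merge them by the shuffle property. When no merge is possible, an edge with $b\ge2$ factors carries total level greater than $bN/2$. Such edges therefore carry at most $2j+1$ factors altogether. If there is such an edge, the number of factors is at most $(\sigma-1)+(2j+1)$. Otherwise it is at most $\sigma$. ∎

### 4.2 Obstructions

Our lower bounds use linear functionals which vanish on every read-out. The principle is the mixed-derivative test familiar from sums of ridge functions [DS84]. Rescalings of a path are also used to isolate signature coordinates in [SS24]. We begin with the simplest case.

**Lemma 4.3.** *Let $I_1,\dots,I_{q+1}$ be intervals with disjoint interiors, and suppose that each window of $W$ meets at most one of these interiors. Let $w$ consist of $q+1$ copies of the letter 1. Then, for every $N$,*

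$$\operatorname{dist}\big(S^w_{0,1},\mathcal P_W(N,q)\big)\ge |I_1|\cdots|I_{q+1}|.$$

*Proof.* For signs $\zeta_c=\pm1$, let $X^\zeta$ have velocity $\zeta_ce_1$ on $I_c$ and zero elsewhere. Let $\Lambda F$ be the average of $\zeta_1\cdots\zeta_{q+1}F(X^\zeta)$, so that $|\Lambda F|\le\sup|F|$. A product of at most $q$ features is independent of some $\zeta_c$, so $\Lambda$ annihilates it. On the other hand, $S^w_{0,1}=(\sum_c\zeta_c|I_c|)^{q+1}/(q+1)!$, which gives $\Lambda S^w_{0,1}=\prod_c|I_c|$. ∎

To go further, we insert loops which are invisible to first order at level $N$, and then move them around.

**Definition 4.4** (Test). A *test of type $(j,D)$*, where $j,D\ge0$, consists of:

- disjoint closed intervals $J_1<\dots<J_j$ in $[0,1]$, of a common length $\eta>0$;
- Lipschitz functions $\psi_1,\dots,\psi_D:[0,1]\to\mathbb R$, each of which vanishes at 0, is constant on every $J_i$, and is not identically zero on $J_1\cup\dots\cup J_j\cup\{1\}$.

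A window $[s,t]$ *touches* $J_i$ if $s$ or $t$ lies in $J_i$. It *crosses* $\psi_c$ if $\psi_c(s)\ne\psi_c(t)$. A list of windows, with repetitions allowed, *passes* the test if each $\psi_c$ is crossed by some entry and each $J_i$ is touched by at least two entries.

**Proposition 4.5.** *Suppose that no list of at most $q$ windows from $W$ passes a given test of type $(j,D)$. Then there is $c_0>0$ such that, for every $N\ge1$, some word $w$ of length $j(N+1)+D$ satisfies*

$$\operatorname{dist}\big(S^w_{0,1},\mathcal P_W(N,q)\big)\ge c_0^N N^{-jN}. \tag{5}$$

*In particular, $R_W(N,q)<j(N+1)+D$.*

*Proof.* We construct paths depending on parameters $x\in[-1,1]^D$ and $\rho,y\in[-1,1]^j$. Put $\varphi=\gamma\sum_cx_c\psi_c$, with $\gamma>0$ fixed so that $\varphi$ is always 1-Lipschitz. Outside the $J_i$, let $dX=e_1\,d\varphi$. Set

$$\delta=\frac{\eta}{2N+1},\qquad \beta_k=(-1)^{N-k}2^{-N}\binom Nk\delta .$$

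On $J_i$, let $X$ follow straight segments with increments

$$y_i\beta_0e_2,\ \ \rho_i\delta e_1,\ \ y_i\beta_1e_2,\ \ \dots,\ \ \rho_i\delta e_1,\ \ y_i\beta_Ne_2,\ \ -N\rho_i\delta e_1.$$

Their durations are $|\beta_0|,\delta,|\beta_1|,\dots,\delta,|\beta_N|,N\delta$, which sum to $\eta$. Then $X\in\mathcal X$, and $X$ is linear in the parameters. A coordinate of level $k$ is therefore a homogeneous polynomial of degree $k$ in them.

Let $\Lambda F$ be the coefficient in $F(X)$ of the monomial

$$\mu=x_1\cdots x_D\prod_{i=1}^j\rho_i^Ny_i.$$

To compute it we may work modulo $y_1^2,\dots,y_j^2$. Writing $\operatorname{ad}=[e_1,\cdot\,]$, the signature over $J_i$ is then

$$1+y_i\sum_{k=0}^N\beta_k\,e^{k\rho_i\delta\operatorname{ad}}e_2=1+y_i2^{-N}\delta\,\big(e^{\rho_i\delta\operatorname{ad}}-1\big)^Ne_2. \tag{6}$$

We first show that $\Lambda$ vanishes on $\mathcal P_W(N,q)$. Let $h_t$ be the signature from the start of $J_i$ to $t$ if $t\in J_i$, and let $h_t=1$ outside the $J_i$. The expression (6) equals 1 up to level $N$. Hence, up to that level,

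$$S_{s,t}=h_s^{-1}\otimes\exp\big((\varphi(t)-\varphi(s))e_1\big)\otimes h_t.$$

Thus a feature involves $x_c$ only if its window crosses $\psi_c$, and involves $(\rho_i,y_i)$ only if its window touches $J_i$. It has degree at most $N$ in $(\rho_i,y_i)$, whereas $\mu$ has degree $N+1$ in these variables. So $\mu$ can occur in a product of features only if their windows pass the test.

Next we compute $\Lambda S_{0,1}$. Only words with exactly $j$ letters 2, and all other letters 1, contribute. Identify the word $1^{k_0}21^{k_1}2\cdots21^{k_j}$ with the commutative monomial $z_0^{k_0}\cdots z_j^{k_j}$. Put

$$\xi_i=z_{i-1}-z_i\quad(1\le i\le j),\qquad \xi_{j+1}=z_j.$$

Choose $\tau_i\in J_i$ and let $\tau_{j+1}=1$. By Chen's identity and (6), the coefficient of $y_1\cdots y_j$ in $S_{0,1}$ is

$$\exp\Big(\sum_{i=1}^{j+1}\varphi(\tau_i)\xi_i\Big)\prod_{i=1}^j2^{-N}\delta\big(e^{\rho_i\delta\xi_i}-1\big)^N .$$

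Consequently

$$\Lambda S_{0,1}=(2^{-N}\delta^{N+1})^j(\xi_1\cdots\xi_j)^NQ,\qquad Q=\prod_{c=1}^D\Big(\gamma\sum_{i=1}^{j+1}\psi_c(\tau_i)\xi_i\Big).$$

The $\xi_i$ are linearly independent, so $Q$ is non-zero, and it does not depend on $N$. Let $a\ne0$ be its leading coefficient in the lexicographic order with $z_0>\dots>z_j$. Each $\xi_i$ has leading coefficient 1. Hence some word $w$ of length $j(N+1)+D$ has

$$|\Lambda S^w_{0,1}|=|a|\,(2^{-N}\delta^{N+1})^j.$$

For $F\in\mathcal P_W(N,q)$, the difference $S^w_{0,1}-F$ has degree at most $M=\max(Nq,|w|)$ in the parameters. Lemma 2.2 gives

$$\sup_{\mathcal X}|S^w_{0,1}-F|\ge 3^{-M(D+2j)}|a|\,(2^{-N}\delta^{N+1})^j.$$

Since $M=O(N)$ and $\delta\ge\eta/(3N)$, this proves (5). ∎

### 4.3 Arbitrary window families

**Theorem 4.6.** *Let $W$ be any window family, and let $q\ge1$ and $j\ge0$.*

1. *If $q\ge\sigma_j+3j$, then $R_W(N,q)\ge(j+1)N+j$ for every $N$.*
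2. *If $q<\sigma_j$, then there are $D$ and $c_0>0$ such that, for every $N$, (5) holds for some word of length $j(N+1)+D$.*
3. *If $\sigma_1=\infty$, then $R_W(N,q)\le N+q-1$ for every $N$.*

*Consequently, for a constant $C$ depending only on $W$ and $q$,*

$$\kappa_W(q/4)\,N\le R_W(N,q)\le\kappa_W(q)\,N+C. \tag{7}$$

*Proof.* (1) A word of length at most $(j+1)N+j$ can be written as in Lemma 4.1, with at most $j$ letters $a_l$ and all $|u_l|\le N$. If $j\ge1$, every time is connected to 0 in the graph, so every increment $\Delta_i^a$ is linear in the features. The increments in a term of (3) thus contribute degree at most $j$. By Lemma 4.2, the remaining factors contribute at most $\sigma_j+2j$.

(2) There is a set $T=\{0,\tau_1,\dots,\tau_j,1\}$ which no $q$ windows connect. Adding terminals if necessary, we may assume that $0<\tau_1<\dots<\tau_j<1$.

For $H\in W^q$, consider the finite graph whose edges are the windows of $H$ and whose vertices are their endpoints together with $T$. Choose a piecewise linear $\psi_H$ which equals 0 near each vertex in the component of 0, and 1 near every other vertex. Then $\psi_H$ equals 1 at some point of $T$. Moreover, for every $H'$ in a neighbourhood of $H$, no window of $H'$ crosses $\psi_H$.

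Since $W^q$ is compact, finitely many such neighbourhoods cover it. Let $\psi_1,\dots,\psi_D$ be the corresponding functions, and take intervals $J_i\ni\tau_i$ so short that all of them are constant there. Every list of at most $q$ windows fails to cross some $\psi_c$. Apply Proposition 4.5.

(3) Since $\sigma_1=\infty$, some $t^*$ has graph distance greater than $2q$ from 0. Call a move from $s$ to $t$ an *$\eta$-step* if some window, possibly degenerate, has one endpoint within $\eta$ of $s$ and the other within $\eta$ of $t$. Let $B_k$ be the set of times reached from $t^*$ in at most $k$ such steps.

For small $\eta$ we have $0\notin B_{2q}$. Otherwise, letting $\eta\to0$ along a subsequence and using that $W$ is closed, we would obtain a route of at most $2q$ edges from $t^*$ to 0. Fix such an $\eta<1$. The set $B_{k+1}$ contains the $\eta$-neighbourhood of $B_k$.

Let $J_1\subseteq B_1$ be an interval of length $\eta$ containing $t^*$, and put

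$$\psi_c(t)=\max\Big(0,\ 1-\eta^{-1}\inf_{s\in B_{2c}}|t-s|\Big),\qquad 1\le c\le q-1.$$

Then $\psi_c$ equals 1 on $B_{2c}$ and 0 outside $B_{2c+1}$, so we have a test of type $(1,q-1)$. A window touching $J_1$ has both endpoints in $B_2$, so it crosses no $\psi_c$. A window crossing $\psi_c$ has both endpoints in $B_{2c+2}$, so it crosses no later function. A passing list therefore has at least $2+(q-1)$ entries, and Proposition 4.5 gives $R_W(N,q)<N+q$.

Finally, (7) follows from (1) and (2) of the theorem, since $\sigma_j+3j\le4\sigma_j$. ∎

If $\sigma_1<\infty$, then $\sigma_j\le j\sigma_1$ for $j\ge1$. So there are only two kinds of window family. Either the reach is always at most $N+q-1$, or it is at least a constant multiple of $Nq$ for all large $q$. By Example 3.4, including the incomplete initial windows moves sliding windows from the first kind to the second.

### 4.4 The standard families

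**Theorem 4.7.** *For all $d\ge2$ and $N,q\ge1$, the reach is as follows.*

| Windows | $R_W(N,q)$ |
|---|---|
| Cells of all equal partitions into at least $m_0$ parts, where $m_0>q$ | $q$ |
| All dyadic intervals | $N+q-1$ |
| Expanding windows $[0,t]$, with $q=2j$ | $j(N+1)$ |
| Expanding windows $[0,t]$, with $q=2j+1$ | $j(N+1)+N$ |
| All intervals | $Nq$ |

*Proof.* *Ordinary partitions.* Formula (3), with all $u_l$ empty, recovers each level $k\le q$ in degree $k$. For the converse, apply Lemma 4.3 to $q+1$ intervals of length $(q+1)^{-2}$ separated by gaps of length $(q+1)^{-1}$.

*Dyadic intervals.* The upper bound is Theorem 4.6(3). Put $c(k)=\max(1,k-N+1)$. We show by induction on $k$ that the level-$k$ coordinates over any dyadic interval $I$ lie in the closure of $\mathcal P_W(N,c(k))$. This is clear for $k\le N$.

For $k>N$, write $J',J''$ for the halves of an interval $J$. Repeated use of Chen's identity gives

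$$S^k_I=\sum_{J\subseteq I\text{ dyadic}}\ \sum_{0<i<k}S^i_{J'}\otimes S^{k-i}_{J''}.$$

The series converges uniformly, since the remainder after $p$ generations has norm at most $2^{p(1-k)}$. Also $c(i)+c(k-i)\le c(k)$. Indeed, the left side equals $2$, is at most $k-N+1$, or equals $k-2N+2$, according as neither, one or both of $i,k-i$ exceed $N$. This completes the induction.

*Expanding windows.* Take the intervals of a test inside $(0,1)$, so that each window touches at most one of them. A test of type $(j+1,0)$ then needs $2j+2$ entries. A test of type $(j,1)$, in which $\psi_1$ vanishes up to the end of $J_j$ and $\psi_1(1)=1$, needs $2j+1$ entries. Proposition 4.5 gives both upper bounds.

For the lower bounds, let $|w|=j(N+1)+b$ with $0\le b\le N$. We show that degree $2j+1$ suffices, and that degree $2j$ suffices if $b=0$. We may assume $j\ge1$. Use (3) with $|u_0|=\dots=|u_{j-1}|=N$ and $|u_j|=b$, and expand $S_{s,t}=S_{0,s}^{-1}\otimes S_{0,t}$. Each summand becomes a signed sum of a bounded number of products

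$$f_{j+1}(1)\prod_{l=1}^j f_l(t_{i_l})\,g_l(t_{i_l})\,\Delta_{i_l}^{a_l}.$$

Here $f_l(t)$ and $g_l(t)$ are coordinates of $S_{0,t}$ of level at most $N$, and the levels of $g_l$ and $f_{l+1}$ sum to $|u_l|$.

The factor $f_lg_l\Delta^{a_l}$ has degree at most 3 in the features. If $f_l$ or $g_l$ has level below $N$, then (4) lowers this to 2. If their levels sum to less than $N$, the shuffle property and (4) lower it to 1.

Let $\chi_l=1$ if $f_l$ has positive level, and $\chi_l=0$ otherwise. Since $\chi_{l+1}=1$ forces $g_l$ to have level below $N$, in all four cases the $l$-th factor needs degree at most

$$2+\chi_l-\chi_{l+1}.$$

The factor $f_{j+1}(1)$ needs degree $\chi_{j+1}$. The total telescopes to $2j+\chi_1=2j+1$. If $b=0$, then $g_j=f_{j+1}=1$, and the $j$-th factor needs only $1+\chi_j$. This saves one degree.

*All intervals.* Split a word of length at most $Nq$ into at most $q$ blocks $u_0a_1,\dots,u_{j-1}a_j,u_j$, each of length at most $N$. By (3) and (4), each block needs degree one. Conversely, on the paths $X_t=xte_1$, $|x|\le1$, every read-out is a polynomial in $x$ of degree at most $Nq$. Such polynomials cannot converge uniformly to $x^{Nq+1}/(Nq+1)!$. ∎

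**Remark 4.8.** On the straight paths just used, log signatures are linear in $x$. So with log signature features the reach is at most $q$, whatever the windows and the truncation level.

## 5 Approximation of solutions to linear CDEs

Fix $r>0$. For any map $\mathrm{Feat}:\mathcal X\to\mathbb R^n$, define

$$E(\mathrm{Feat},q)=\sup_{\substack{\nu\ge1,\ \|A\|\le r\\ \|y_0\|\le1}}\ \inf_{\deg g\le q}\ \sup_{X\in\mathcal X}\big\|Y_1-g(\mathrm{Feat}(X))\big\|.$$

This is the measure of expressivity in [Dis24, equation (15)], with the read-out $g$ restricted to polynomials of degree at most $q$. Paths of length at most $L$ are covered by replacing $r$ with $rL$.

### 5.1 Error bounds

Let $V$ be the space of scalar polynomials of degree at most $q$ in $\mathrm{Feat}$.

**Lemma 5.1.** *For every word $w$, we have $E(\mathrm{Feat},q)\ge r^{|w|}\operatorname{dist}(S^w_{0,1},V)$.*

*Proof.* Let $v_0,\dots,v_{|w|}$ be the standard basis of $\mathbb R^{|w|+1}$ and take $y_0=v_0$. Set $A(e_{w_i})v_{i-1}=rv_i$, and let all other values on basis vectors be zero. Then $\|A\|\le r$, and by (1) the last coordinate of $Y_1$ is $r^{|w|}S^w_{0,1}$. ∎

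The next bound is a dimension argument of the kind used for Kolmogorov widths [Pin85]. It requires no regularity of the features.

**Proposition 5.2.** *If $(n+1)^q<d^K$, then every $\mathrm{Feat}:\mathcal X\to\mathbb R^n$ has $E(\mathrm{Feat},q)\ge(r/(dK))^K$.*

*Proof.* For a word $v$ of length $K$ and signs $\zeta_i$, let $X^{v,\zeta}$ have velocity $\zeta_ie_{v_i}$ on the $i$-th of $K$ equal intervals. Let $\Lambda_vF$ be the average of $\zeta_1\cdots\zeta_KF(X^{v,\zeta})$. For $|w|=K$, Chen's identity gives $\Lambda_vS^w_{0,1}=K^{-K}\mathbf 1_{v=w}$.

Suppose each $S^w_{0,1}$ were at distance less than $(dK)^{-K}$ from some $F_w\in V$. The $d^K\times d^K$ matrix $(K^K\Lambda_vF_w)$ would differ from the identity by less than $d^{-K}$ in each entry, and so would be invertible. This contradicts $\dim V\le(n+1)^q$. Now apply Lemma 5.1. ∎

The sums (3) converge too slowly to match this bound. Instead we regroup Chen's identity, closing a block as soon as it has collected $M$ letters. Given positive integers $M,b,m,K$, put

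$$U_{i,i'}=\sum_{\substack{0\le u<M\le u+v\\ v\le b}}S^u_{t_i,t_{i'-1}}\otimes S^v_{t_{i'-1},t_{i'}}\qquad(0\le i<i'\le m).$$

Let $\tilde S$ consist of the levels below $K$ of

$$\sum_{p\ge0}\ \sum_{0=i_0<\dots<i_p\le m}U_{i_0,i_1}\otimes\dots\otimes U_{i_{p-1},i_p}\otimes S^{(M-1)}_{t_{i_p},1}. \tag{8}$$

Only terms with $p<K/M$ contribute.

**Proposition 5.3.** *For $\|A\|\le r$ and $\|y_0\|\le1$, replacing $S_{0,1}$ by $\tilde S$ in (1) gives an error of at most*

$$e^r\left(\frac{r^{b+1}}{(b+1)!\,m^b}+\frac{r^K}{K!}\right). \tag{9}$$

*Proof.* Chen's identity writes $S_{0,1}$ as the sum of $S^{n_1}_{t_0,t_1}\otimes\dots\otimes S^{n_m}_{t_{m-1},t_m}$ over all $n_1,\dots,n_m\ge0$. Given such a multi-index, let $i_0=0$, and let $i_l$ be the first index for which $n_{i_{l-1}+1}+\dots+n_{i_l}\ge M$, as long as one exists.

Grouping the terms by $(i_1,\dots,i_p)$ gives exactly (8), but without the restriction $v\le b$. So every term missing from $\tilde S$ has some $n_i>b$ or has total level at least $K$.

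By factorial decay, a term contributes at most $\prod_i(r/m)^{n_i}/n_i!$ to (1). Summing over the first kind gives at most $m\,e^r(r/m)^{b+1}/(b+1)!$. Summing over the second gives at most $e^rr^K/K!$. ∎

The first term of (9) is the Euler bound of [FPL26, Theorem 1.3], and the estimate of the omitted terms follows [Dis24, Proposition 5.4]. The gain is that (8) has few factors. The following features make each factor linear.

**Definition 5.4** (Tapered windows). Given $m$ and $N$, the *tapered features* are the level-$N$ signatures of the paths $\int\omega\,dX$. Here $\omega$ equals 1 on $[t_i,t_{i'-1}]$, equals $\lambda$ on $(t_{i'-1},t_{i'}]$, and vanishes elsewhere, for $0\le i<i'\le m$ and $\lambda\in\{0,1/N,\dots,1\}$.

There are at most $m^2(N+1)d^{N+1}$ such features. Level $k\le N$ of a tapered signature is

$$\sum_{v=0}^k\lambda^v\,S^{k-v}_{t_i,t_{i'-1}}\otimes S^v_{t_{i'-1},t_{i'}}.$$

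By interpolation in $\lambda$, each coefficient of this polynomial is linear in the features. Hence every factor of (8) is linear in them when $N=M+b$.

### 5.2 Read-outs of fixed degree

Recall that $K_\varepsilon=\log(1/\varepsilon)/\log\log(1/\varepsilon)$. If $K\sim\alpha K_\varepsilon$ with $\alpha>0$, then for any fixed $c>0$,

$$c^KK^{-K}=\varepsilon^{\alpha+o(1)},\qquad c^K/K!=\varepsilon^{\alpha+o(1)}. \tag{10}$$

Let $n_*(\varepsilon)$ be the least size of any feature map with $E(\mathrm{Feat},q)\le\varepsilon$. Let $n_W(\varepsilon)$ be the least size when the features must be truncated signatures over windows from $W$.

**Theorem 5.5.** *Fix $d\ge2$, $r>0$ and $q\ge1$, and let $\varepsilon\to0$.*

1. *We have $n_*(\varepsilon)=d^{(1/q+o(1))K_\varepsilon}$, and tapered features attain this size.*
2. *For every window family, with the convention $1/0=\infty$,*
$$\frac1{\kappa_W(q)}\le\liminf\frac{\log_dn_W(\varepsilon)}{K_\varepsilon}\le\limsup\frac{\log_dn_W(\varepsilon)}{K_\varepsilon}\le\frac1{\kappa_W(q/4)}.$$
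3. *If $[0,1]\in W$ and $\sigma_1=\infty$, then $n_W(\varepsilon)=d^{(1+o(1))K_\varepsilon}$. This includes the dyadic hierarchy and the family of all equal partitions.*

*Proof.* Fix $\theta\in(0,1)$. For an integer $k\ge1$, choose

$$M=\Big\lceil\frac{(1+\theta)K_\varepsilon}{k}\Big\rceil,\quad K=kM,\quad b=\lceil\theta K_\varepsilon\rceil,\quad m=\lceil K_\varepsilon^{2/\theta}\rceil,\quad N=M+b.$$

By (10), the bound (9) is at most $\varepsilon$ when $\varepsilon$ is small. Only terms with $p\le k-1$ contribute to $\tilde S$. Also $\log m=o(K_\varepsilon)$, and $N\sim((1+\theta)/k+\theta)K_\varepsilon$.

(1) Take $k=q$. Then $\tilde S$ has degree at most $q$ in the tapered features, whose number is $d^{N+o(K_\varepsilon)}$. In the other direction, Proposition 5.2 and (10) give $(n_*(\varepsilon)+1)^q\ge d^{\lfloor(1-\theta)K_\varepsilon\rfloor}$ for small $\varepsilon$. Let $\theta\to0$.

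(2) For the upper bound, suppose $k=\kappa_W(q/4)\ge1$ and put $j=k-1$. Each term of $\tilde S$ is a product of coordinates of level at most $N$, with total level at most $(j+1)N$. It involves at most $2j$ times other than 0 and 1. By (2), these times, together with 0 and 1, lie in a tree of at most $2\sigma_j$ windows.

Lemma 4.2 gives degree at most $2\sigma_j+2j\le4\sigma_j\le q$. We need at most $(m+1)^j$ trees, and hence $d^{N+o(K_\varepsilon)}$ features. Let $\theta\to0$.

For the lower bound, put $j=\kappa_W(q)$, so that $q<\sigma_j$. A feature set whose highest truncation level is $N'$ has size at least $d^{N'}$. By Theorem 4.6(2) and Lemma 5.1, its error is at least $c^{N'}(N')^{-jN'}$ for a fixed $c>0$. Accuracy $\varepsilon$ therefore forces $N'\ge(1/j-o(1))K_\varepsilon$ if $j\ge1$, and $N'/K_\varepsilon\to\infty$ if $j=0$.

(3) Here $\kappa_W(q)=1$, which gives the lower bound. For the upper bound, truncate (1) at level $\lceil(1+\theta)K_\varepsilon\rceil$, using only the window $[0,1]$, and let $\theta\to0$. ∎

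### 5.3 Read-outs of growing degree

Finally, we fix the feature size and ask for the least degree. Take

$$N=\Big\lceil\sqrt{\log_d(1/\varepsilon)}\Big\rceil,\qquad m=d^N.$$

To leading order in $N$ and $\log m$, this is the optimal choice for the Euler scheme [FPL26, Theorem 1.5]. The ordinary features $(S^{(N)}_{t_{i-1},t_i})_{i\le m}$ and the expanding features $(S^{(N)}_{0,t_i})_{i\le m}$ determine each other and have the same size $n<d^{2N+1}$.

Let $q_{\rm ord}$ and $q_{\rm exp}$ be the least degrees at which these two feature sets achieve accuracy $\varepsilon$. Let $q_*$ be the least degree at which any feature map of size $n$ does so.

**Theorem 5.6.** *As $\varepsilon\to0$,*

$$q_{\rm ord}\sim K_\varepsilon,\qquad \Big(\frac12-o(1)\Big)\frac{K_\varepsilon}{N}\le q_*\le q_{\rm exp}\le(4+o(1))\frac{K_\varepsilon}{N}.$$

*Proof.* Fix $\theta\in(0,1)$. Apply Proposition 5.3 with $M=b=N$ and $K=\lceil(1+\theta)K_\varepsilon\rceil$. Since $m^N\ge1/\varepsilon$, the error is at most $\varepsilon$ when $\varepsilon$ is small.

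Each term of $\tilde S$ is a product of at most $2K/N+1$ coordinates of level at most $N$ over grid intervals. Each such coordinate is quadratic in the expanding features, so $q_{\rm exp}\le4K/N+2$. A coordinate of level $u\le N$ has degree at most $u$ in the ordinary features, so $q_{\rm ord}\le K$.

Now put $K'=\lfloor(1-\theta)K_\varepsilon\rfloor$. Proposition 5.2 and (10) give $q_*(2N+1)\ge K'$ for small $\varepsilon$. Since $K'\le m$, we can also group the cells into $K'$ intervals, each of length at least $1/(2K')$. By Lemmas 4.3 and 5.1, the ordinary features with degree $K'-1$ have error at least $(r/(2K'))^{K'}>\varepsilon$. Hence $q_{\rm ord}\ge K'$.

Let $\theta\to0$, noting that $K_\varepsilon/N\to\infty$. ∎

## 6 Conclusions

Once the degree of the read-out is limited, feature sets carrying the same information can differ greatly. A fine ordinary partition has an error floor which no truncation level removes (Lemmas 4.3 and 5.1), in line with the explanation proposed in [Dis24]. A hierarchy removes that floor, but each extra degree buys only one extra signature level. The degree multiplies the truncation level precisely when every time can be joined to 0 by a bounded number of windows.

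For linear CDEs, tapered windows make the best possible use of a fixed degree, to leading order in the exponent. We have not determined whether tapering is necessary. With all untapered windows available, the blocks in (8) are quadratic, so our arguments place the exponent of Theorem 5.5 between $1/q$ and $1/\lceil q/2\rceil$.

Our results are worst-case statements about bounded variation paths, and the lower bounds need not persist on smaller classes such as time-augmented paths. We also place no restriction on the coefficients of the read-out. Controlling them would be the next step towards guarantees for regularised models learned from finite data.
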